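# Adaptive Width with Weak Instruments: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The StAR interval of Shukla and Basu (2026) mixes ordinary least squares (OLS) and two-stage least squares (2SLS) through a weight computed from e-values. Its central guarantee is that the width is OLS-like for weak instruments and has the 2SLS rate for strong ones. We give a short proof of this theorem. First, we reduce the multivariate e-value to a scalar formula. Second, we control all candidate parameters by triangle inequalities on a single event. The argument reaches the stated rate, whereas the original proof loses a factor $\sqrt{\log n}$. We also treat the two companion guarantees. Conditional coverage takes one line. The oracle inequality is false as printed, and we prove a corrected version.

## 1. Introduction

With weak instruments, 2SLS intervals can undercover (Staiger and Stock, 1997), and uniformly valid confidence sets must sometimes be unbounded (Dufour, 1997). Shukla and Basu (2026), henceforth SB, respond with Strength Adaptive Regression (StAR), which moves from a bias-widened OLS interval to a 2SLS interval as evidence of relevance accumulates. We take their width theorem (SB, Theorem 4.4), which establishes this adaptation, as the main theorem.

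The only earlier proof we know is theirs. It splits the log e-value into signal, cross and noise terms and concentrates each term at every point of a grid. This raises a question: *does the width theorem need any concentration of the e-value itself?*

It does not. The weight depends on which candidates are rejected and on whether one is rejected strongly. Both can be read from the lengths of a residual vector and of its projection on the instruments. These vectors are affine in the candidate, so a few norm bounds control all candidates together.

**Our Approach: Two Endpoints and One Neighbourhood.** For weak instruments, both endpoints of the grid are accepted, which makes the weight exactly zero. For strong instruments, every candidate outside a small neighbourhood of the truth has e-value at least $n/\delta$. That neighbourhood contains at most one grid point, so the weight is $1-O(\delta/n)$.

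*Table 1. Ingredients of the two proofs of the width theorem.*

| | SB | This work |
|---|---|---|
| E-value | Three-term expansion in an eigenbasis | One scalar identity |
| Grid | Union bound over its points | Deterministic argument |
| Concentration | Matrix Hoeffding, Hanson–Wright, residual variances, $F$-statistic | Scalar Hoeffding and Bernstein |
| Strong rate reached, fixed $\delta$ | $\sqrt{\log n}/(\kappa\sqrt n)$ | $1/(\kappa\sqrt n)$ |

The complete proof consists of identity (2), Appendix B.2 and Lemma C.1. It uses no lemma of SB.

## 2. Problem Setup: Linear IV Regression and StAR

Let $(z_i,\varepsilon_i,\eta_i)$, $i\le n$, be i.i.d. with $z_i\in\mathbb R^d$ and $n\ge2$. In stacked form,
$$y=\beta^*x+\eta,\qquad x=Z\pi+\varepsilon .$$
The following conditions are implied by SB's Assumptions 2.1–2.3.

**Assumption 2.1** (Errors). Both $\mathbb Ee^{t\varepsilon_i}$ and $\mathbb Ee^{t\eta_i}$ are at most $e^{\sigma^2t^2/2}$ for all real $t$, and $\sigma_\varepsilon^2=\operatorname{Var}\varepsilon_i>0$. The dependence between $\varepsilon_i$ and $\eta_i$ is arbitrary.

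**Assumption 2.2** (Instruments). The vector $z_i$ is independent of $(\varepsilon_i,\eta_i)$, with $\|z_i\|\le R$ and $\operatorname{Cov}(z_i)\succeq\gamma I$ for some $\gamma>0$.

**Definition 2.3** (Strength and confidence scales). For $\delta\in(0,1)$, put
$$\kappa=\|\pi\|/\sqrt d,\qquad \mu=\kappa\sqrt n,\qquad \ell=\log(2/\delta),\qquad L=\log(n/\delta).$$

**Estimators.** Let $H$ be the centering matrix. Let $P_Z$ and $P$ be the orthogonal projections on the column spaces of $[\mathbf 1,Z]$ and $HZ$. With $\hat x=P_Zx$,
$$\hat\beta_{\rm OLS}=\frac{x^\top y}{\|x\|^2},\quad \hat\beta_{\rm IV}=\frac{\hat x^\top y}{\|\hat x\|^2},\quad w_{\rm OLS}=\frac{z_{\delta/2}\hat\sigma_{\rm OLS}}{\|x\|},\quad w_{\rm IV}=\frac{z_{\delta/2}\hat\sigma_{\rm IV}}{\|\hat x\|}.$$
Here $z_{\delta/2}\le\sqrt{2\ell}$ is the upper normal quantile. The variances $\hat\sigma^2_{\rm OLS}$, $\hat\sigma^2_{\rm IV}$ and $\hat\sigma^2_\varepsilon$ are the squared norms of $y-\hat\beta_{\rm OLS}x$, $y-\hat\beta_{\rm IV}x$ and $x-\hat x$, each divided by a number in $[n-d-1,n]$. The bias allowance is
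$$B=\frac{\hat\sigma_{\rm OLS}}{\hat\sigma_\varepsilon}\left(\frac1{1+\hat\kappa^2}+\sqrt{\frac{2\log(8/\delta)}n}\right).$$
SB compute $\hat\kappa^2$ from the first-stage $F$-statistic. We use only that $\hat\kappa^2\ge0$.

**Constants.** The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\sigma,\sigma_\varepsilon,R,\gamma$ and the tuning parameters $\tau,c_0,A,w_{\max}$ of Section 4. Factors of $d$ can be absorbed in them, since $d\gamma\le\operatorname{tr}\operatorname{Cov}(z_i)\le R^2$.

## 3. Coverage by Convexity

For a weight $\omega\in[0,1]$, the StAR interval is $\hat\beta_\omega\pm h_\omega$, where
$$\hat\beta_\omega=\omega\hat\beta_{\rm IV}+(1-\omega)\hat\beta_{\rm OLS},\qquad h_\omega=\omega w_{\rm IV}+(1-\omega)(w_{\rm OLS}+B).\tag{1}$$
An arm with weight zero is dropped.

**Theorem 3.1** (Coverage; SB, Theorem 3.2). *Suppose that $|\hat\beta_{\rm OLS}-\beta^*|\le w_{\rm OLS}+B$ and $|\hat\beta_{\rm IV}-\beta^*|\le w_{\rm IV}$ fail with probabilities at most $\delta_1$ and $\delta_2$. Then, for any data-dependent $\omega$, the interval covers $\beta^*$ with probability at least $1-\delta_1-\delta_2$.*

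Indeed, when both inequalities hold, their weighted average gives $|\hat\beta_\omega-\beta^*|\le h_\omega$. This is SB's own argument.

## 4. The Weight via a Scalar Identity

### 4.1. The E-Value in Closed Form

For a candidate $b$, let $u=y-bx$, and let $\hat\sigma_u^2$ be $\|Hu\|^2$ divided by $n$ or $n-1$. Let $\tilde Z$ hold the centered instruments, whitened when $d>1$ as in SB's Algorithm 1. With $V=\tilde Z^\top\tilde Z$ and $S=\tilde Z^\top u$, SB define
$$\log E(b)=-\tfrac12\log\det\left(I+\frac{\tau^2V}{\hat\sigma_u^2}\right)+\frac{\tau^2}{2\hat\sigma_u^2}S^\top(\tau^2V+\hat\sigma_u^2I)^{-1}S .$$

The matrix $V$ is a multiple $vI$ of the identity. After whitening $v\in\{n-1,n\}$, and for $d=1$ we have $v=\|HZ\|^2$. Thus $P=\tilde Z\tilde Z^\top/v$ and $\|S\|^2=v\|Pu\|^2$. Substitution gives
$$2\log E(b)=\frac g{1+g}\,T-d\log(1+g),\qquad g=\frac{\tau^2v}{\hat\sigma_u^2},\quad T=\frac{\|Pu\|^2}{\hat\sigma_u^2}\le n.\tag{2}$$
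When $\hat\sigma_u=0$, we use the limiting value $E(b)=0$.

### 4.2. The StAR Weight

Let $\mathcal B$ be the grid of spacing $\Delta$ with endpoints $\hat\beta_{\rm OLS}\pm A$. Put $\lambda_{\max}=\sup_{b\in\mathcal B}E(b)$. As in SB's Algorithm 1 and Appendix C.2, let $W$ be the diameter of the accepted set $\{b\in\mathcal B:E(b)<1/\delta\}$, with $W=0$ if this set is empty. The weight is
$$\omega=\frac{\lambda_{\max}}{\lambda_{\max}+c_0}\sqrt{\max(0,\,1-W/w_{\max})},\qquad 0<w_{\max}\le2A.\tag{3}$$
SB use $A=10$, $\Delta=0.05$, $c_0=20$ and $w_{\max}\in\{10,20\}$.

### 4.3. Main Guarantees: Width and Oracle Inequality

**Theorem 4.1** (Width). *Under Assumptions 2.1–2.2, there are constants $c_*,C$ and $c_2=C(1+\Delta^{-2})$ such that the following holds with probability at least $1-\delta$.*

*(a) **Weak IVs.** If $\mu^2+\ell\le c_*\log n$, then $\omega=0$ and*
$$h_\omega=w_{\rm OLS}+B\le\frac C{1+\kappa^2}.$$

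*(b) **Strong IVs.** If $\mu^2\ge c_2dL$ and $n\ge\max(c_2L,\kappa^2)$, then $1-\omega\le\epsilon_n':=c_0\delta/n$ and*
$$h_\omega\le w_{\rm IV}+\epsilon_n'(w_{\rm OLS}+B)\le\frac{9z_{\delta/2}\,\sigma}{\kappa\sqrt{nd\gamma}}+\frac{C\delta}n .$$

This contains SB's Theorem 4.4, whose limits and $O(\cdot)$ terms concern large $n$ at a given $\delta$.

- Their weak regime is $\mu^2\le c_1\log(1/\delta)$. For any $c_1$, it falls under (a) once $n\ge n_0=(2/\delta)^{(1+c_1)/c_*}$. Their inequalities $\omega\le\epsilon_n$ and $h_\omega\le w_{\rm OLS}+B+\epsilon_nw_{\rm IV}$ therefore hold for all $n$ with $\epsilon_n=\mathbf 1\{n<n_0\}$. The rate $O(\sigma/\sqrt n+1/(1+\kappa^2))$ follows.
- Their strong regime is $\mu^2\ge c_2dL$. Since $1/n\le1/(\kappa\sqrt n)$ in (b), we obtain their rate $O(\sigma\sqrt d/(\kappa\sqrt n))$. For smaller $n$, their inequalities hold with $\epsilon_n'=1$.

*Remark 4.2* (Sample size). Some lower bound on $n$ in terms of $\kappa$ is unavoidable. If $\kappa\to\infty$ with $n$ fixed, then $g\to0$ at both endpoints. By (2) their e-values tend to $1$, so eventually $\omega=0$.

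*Remark 4.3* (Arbitrarily fine grids). The spacing enters only one sentence of the proof. Let $\mathcal B$ be any subset of the search interval containing its endpoints, possibly the whole interval. Then (a) is unchanged. In (b), with $c_2=C$, each of $W$, $1-\omega$ and $h_\omega$ is at most $C\sqrt L/\mu$. This is the rate of SB's equation (70). These bounds also cover the variant in their appendix, which sets $w_{\rm IV}=W/2$ and multiplies $h_\omega$ by $\sqrt2$.

The same weight bounds control the risk. Following SB's Remark B.5, define $M(w)=\mathbb E[(\hat\beta_w-\beta^*)^2\mid Z]$ for deterministic $w$. The regret of the realized weight is $r_n=M(\omega)-\inf_{w\in[0,1]}M(w)$.

**Theorem 4.4** (Corrected oracle inequality). *On the event of Theorem 4.1, the following statements hold.*

*(a) In the weak regime, $M(\omega)=M(0)$. If the errors are jointly Gaussian and $\pi=0$, then $r_n=0$.*

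*(b) In the strong regime, $M(\omega)\le2M(1)+2\epsilon_n'^2M(0)$. If $d\ge2$ and $\varepsilon_i$ has a density bounded by $K$, then $r_n\le C_K/(n\kappa^2)$, where $C_K$ also depends on $K$.*

Thus every fixed Gaussian model with $d\ge2$ has $r_n=O(1/n)$. For these models, this improves the rate $O(\log(n/\delta)/n)$ in SB's Theorem 4.3.

## 5. Counterexamples

The qualifications in Theorems 3.1 and 4.4 cannot simply be removed.

**Proposition 5.1** (Limits of the companion guarantees). *Fix $\delta<1/2$. Let $z_i$ be uniform on $\{\pm1\}^d$, and let the errors be jointly Gaussian with unit variances and correlation $\rho=0.9$.*

*(a) If $d=1$ and $\pi=1$, then for large $n$, $r_n=\infty$ with probability at least $1-\delta$.*

*(b) If $d\ge2$ is fixed and $\mu^2=\sqrt{\log n}$, then for large $n$, with probability at least $1-\delta$, we have $\inf_wM(w)=o(1)$ and $r_n\ge\rho^2-o(1)$.*

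*(c) In the setting of (b), StAR covers $\beta^*$ with probability at most $\delta+o(1)$.*

Part (a) refutes SB's Theorem 4.3 under its stated assumptions. Part (b) shows that, even with finite risks, neither a vanishing regret nor a constant-factor oracle bound holds uniformly in $\kappa$. Part (c) shows that the hypotheses of Theorem 3.1 do not follow from the model assumptions.

## 6. Discussion and Limitations

*1. Location of the transition.* For fixed $\delta$, the weight moves from $0$ to nearly $1$ while $\mu^2$ lies between two constant multiples of $\log n$. Like SB's theorem, ours says nothing inside that window.

*2. Size of the constants.* We have not optimized the constants, and the thresholds may far exceed practical sample sizes.

*3. Width and validity.* Theorem 4.1 concerns length only. By Proposition 5.1(c), coverage with weak instruments requires a further restriction on confounding.

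# Appendix

## A. Related Work

**The original analysis.** The procedure and the target statements are due to SB. They also observe that the weight eventually vanishes for weak instruments (their equation (78)), identify the localization radius $\sqrt L/\mu$ (their Lemma C.4), and record the scalar formula for $d=1$. Our contribution is the direct route to these facts, together with the use of the grid spacing to remove the logarithm.

**Bayes factors and test inversion.** Identity (2) has the familiar form of a $g$-prior Bayes factor (Zellner, 1986), with a plug-in variance. Lindon et al. (2022) use related closed forms for sequential $F$-tests. The growth of the penalty with $n$ is the mechanism of Lindley's (1957) paradox. The ratio $T$ is a monotone function of the Anderson–Rubin (1949) statistic for centered data. The geometry of the corresponding confidence sets is studied by Dufour and Taamouti (2005) and Londschien and Bühlmann (2024).

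**Averaging and risk.** Hansen (2017) studies data-driven averages of OLS and 2SLS. Proposition 5.1(a) rests on the classical nonexistence of 2SLS moments (Mariano, 1972). Part (b) is a Hodges-type phenomenon (Leeb and Pötscher, 2008), and part (c) is in line with Dufour (1997).

## B. Proofs

### B.1. Conventions and the Good Event

We take $c_*$ small and $c_2$ large. The constants $c,C$ in B.2 do not depend on these choices. Either regime then makes $n/\ell$ as large as we need. By Lemma C.1, with probability at least $1-\delta$,
$$Z^\top HZ\succeq\tfrac12n\gamma I,\tag{G1}$$
$$\|P_Z\varepsilon\|,\ \|P_Z\eta\|\le C\sqrt\ell,\tag{G2}$$
$$\|\varepsilon\|,\ \|\eta\|\le2\sigma\sqrt n,\qquad\|\varepsilon\|\ge\sigma_\varepsilon\sqrt{n/2}.\tag{G3}$$
On this event, $cn\le v\le Cn$ in (2). We also use the projection inequalities $P\preceq P_Z$, $P\preceq H$ and $I-P_Z\preceq H$.

### B.2. Proof of Theorem 4.1 (Width)

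*Proof.* Assume (G1)–(G3). The rest of the argument is deterministic.

**Step 1: The OLS arm.** We have $x-\hat x=\varepsilon-P_Z\varepsilon$ and $\|Z\pi\|\le R\sqrt d\,\mu$. Hence
$$c\sqrt n\le\|x-\hat x\|\le\|x\|\le C(1+\kappa)\sqrt n,\qquad\|\hat x\|\le C(\mu+\sqrt\ell).\tag{4}$$
The least-squares residual $r=y-\hat\beta_{\rm OLS}x$ satisfies $r\perp x$ and $\|r\|\le\|\eta\|$. Thus $\hat\sigma_{\rm OLS}\le C$ and $\hat\sigma_\varepsilon\ge c$. Since $\ell\le n$,
$$w_{\rm OLS}+B\le C,\qquad|\hat\beta_{\rm OLS}-\beta^*|\le\|\eta\|/\|x\|\le C.\tag{5}$$

**Step 2: Weak instruments accept both endpoints.** Let $q=\mu^2+\ell\le c_*\log n$. This forces $\kappa\le1$ and $n\ge2^{1/c_*}$. At either endpoint $b$,
$$u=r\mp Ax=\eta-(b-\beta^*)x .$$
The first expression and $r\perp x$ give $cn\le\|u\|^2\le Cn$. The second, with (G2), (4) and (5), gives $\|P_Zu\|^2\le Cq\le Cc_*n$. Since
$$\|u\|^2-\|P_Zu\|^2\le\|Hu\|^2\le\|u\|^2,$$
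we get $c\le\hat\sigma_u^2\le C$. Therefore $T\le Cq$ and $g\ge cn$. For small $c_*$, identity (2) gives
$$2\log E(b)\le Cc_*\log n-\log(cn)<0 .$$
Both endpoints are accepted, so $W=2A\ge w_{\max}$ and $\omega=0$. Part (a) follows from (5) and $\kappa\le1$.

**Step 3: Strong instruments localize.** Now assume the hypotheses of (b). They give
$$\frac{(1+\kappa)\sqrt L}\mu=\frac{\sqrt L}\mu+\sqrt{\frac Ln}\le\frac2{\sqrt{c_2}}.\tag{6}$$
Since $Px=HZ\pi+P\varepsilon$, (G1) and (G2) give
$$\|\hat x\|\ge\|Px\|\ge\mu\sqrt{d\gamma/2}-C\sqrt\ell\ge\tfrac12\mu\sqrt{d\gamma}.\tag{7}$$

Take any $b\in\mathcal B$ with $E(b)<n/\delta$. From $\|u\|\le\|r\|+A\|x\|$ and $\kappa^2\le n$, we get $\hat\sigma_u^2\le Cn$, so $g\ge c$. If $\|Pu\|\ge1$, then $\hat\sigma_u^2\ge1/n$, so $g\le Cn^2$. In that case (2) yields
$$T\le(1+1/g)\bigl(2L+d\log(1+g)\bigr)\le CL .$$
Whether or not $\|Pu\|\ge1$, it follows that $\|Pu\|\le1+C\hat\sigma_u\sqrt L$.

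Put $t=|b-\beta^*|$. The relation $u=\eta-(b-\beta^*)x$ gives $\hat\sigma_u\le C+Ct(1+\kappa)$. With (7), it also gives
$$ct\mu\le t\|Px\|\le\|P\eta\|+\|Pu\|\le C\sqrt L+Ct(1+\kappa)\sqrt L .$$
By (6), the last term is at most $ct\mu/2$ when $c_2$ is large. We conclude that
$$b\in\mathcal B,\ \ E(b)<n/\delta\quad\Longrightarrow\quad|b-\beta^*|\le C\sqrt L/\mu .\tag{8}$$

**Step 4: The weight.** The candidates in (8) include every accepted point. They form a set of diameter at most $C\sqrt L/\mu\le C/\sqrt{c_2}<2A$. This set misses an endpoint, so $\lambda_{\max}\ge n/\delta$. Using $\sqrt{\max(0,1-s)}\ge1-s$ for $s\ge0$ in (3), we obtain
$$1-\omega\le\frac{c_0\delta}n+\frac W{w_{\max}},\qquad W\le\frac{C\sqrt L}\mu .\tag{9}$$
If also $C/\sqrt{c_2}<\Delta$, at most one grid point is accepted, so $W=0$ and $1-\omega\le\epsilon_n'$.

**Step 5: The IV arm.** By (G2) and (7),
$$|\hat\beta_{\rm IV}-\beta^*|\le\|P_Z\eta\|/\|\hat x\|\le C\sqrt L/\mu .$$
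By (4) and (6), for large $c_2$,
$$\|y-\hat\beta_{\rm IV}x\|\le\|\eta\|+|\hat\beta_{\rm IV}-\beta^*|\,\|x\|\le3\sigma\sqrt n .$$
Since $n-d-1\ge n/2$, we have $\hat\sigma_{\rm IV}\le3\sqrt2\,\sigma$. Then (7) gives $w_{\rm IV}\le9z_{\delta/2}\sigma/(\mu\sqrt{d\gamma})$. Inserting this bound, (5) and Step 4 into (1) proves (b). ∎

For Remark 4.3, omit the last sentence of Step 4 and use (9), together with $\mu\le n$ and $z_{\delta/2}\le\sqrt{2L}$.

### B.3. Proof of Theorem 4.4 (Corrected Oracle Inequality)

*Proof.* **Part (a).** The first claim follows from $\omega=0$. For Gaussian errors, write $\eta=a\varepsilon+\zeta$ with $\zeta$ independent of $(Z,\varepsilon)$. Put
$$p_w=w\,\hat x/\|\hat x\|^2+(1-w)\,x/\|x\|^2 .$$
Then $p_w^\top x=1$ and $\hat\beta_w-\beta^*=p_w^\top\eta$. If $\pi=0$, then $x=\varepsilon$, so
$$M(w)=a^2+\operatorname{Var}(\zeta_1)\,\mathbb E[\|p_w\|^2\mid Z].$$
Cauchy–Schwarz gives $\|p_w\|\ge1/\|x\|=\|p_0\|$. Hence $w=0$ is optimal.

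**Part (b).** The first claim follows from (1), $(s+t)^2\le2s^2+2t^2$ and $1-\omega\le\epsilon_n'$. The second follows from $r_n\le M(\omega)$ and Lemma C.2. ∎

### B.4. Proof of Proposition 5.1 (Counterexamples)

*Proof.* **Part (a).** For large $n$, Theorem 4.1(b) gives $\omega>0$ on the good event. Given $Z$ satisfying (G1), the vector $\hat x$ is a nondegenerate Gaussian in a plane. The decomposition $\eta=\rho\varepsilon+\zeta$ therefore gives
$$M(1)\ge(1-\rho^2)\,\mathbb E[\|\hat x\|^{-2}\mid Z]=\infty .$$
For $n\ge5$, we have $M(0)^2\le\mathbb E\|\eta\|^4\,\mathbb E[\|x\|^{-4}\mid Z]<\infty$. By the triangle inequality in $L^2$, $M(w)=\infty$ for every $w>0$.

**Part (b).** For large $n$, Theorem 4.1(a) gives $\omega=0$ on the good event. Lemma C.2 gives $M(1)\le C/\mu^2\to0$ there. Since $\|Z\pi\|\le C\mu=o(\sqrt n)$, the law of large numbers yields
$$\|x\|^2/n\to1,\qquad x^\top\eta/n\to\rho,\qquad\|\eta\|^2/n\to1$$
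in conditional probability, uniformly in $Z$. Thus $\hat\beta_{\rm OLS}-\beta^*\to\rho$ in the same sense, and $M(0)\ge\rho^2-o(1)$.

**Part (c).** The same limits give $\hat\sigma_{\rm OLS}^2\to1-\rho^2$ and $w_{\rm OLS}\to0$. Also $\hat\sigma_\varepsilon\to1$, because $\mathbb E\|P_Z\varepsilon\|^2\le d+1$. On $\{\omega=0\}$, the half-width is at most $\sqrt{0.19}+o_P(1)$, while the error of the center is $0.9+o_P(1)$. ∎

## C. Auxiliary Concentration Results

We use three published inequalities. The third is not needed for the width theorem.

- **Hoeffding** (Vershynin, 2018, Theorem 2.2.6). An average of $n$ i.i.d. variables in $[-a,a]$ differs from its mean by more than $t$ with probability at most $2e^{-nt^2/(2a^2)}$.
- **Bernstein** (Vershynin, 2018, Lemma 2.7.6 and Corollary 2.8.3). Let $\xi_i$ be i.i.d. and satisfy the exponential bound in Assumption 2.1. For $0<t\le\sigma^2$, the average of $\xi_1^2,\dots,\xi_n^2$ differs from its mean by more than $t$ with probability at most $2e^{-c'nt^2/\sigma^4}$, where $c'$ is absolute.
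- **Densities of projections** (Rudelson and Vershynin, 2015, Theorem 1.1). Suppose a random vector has independent coordinates with densities at most $K$. Its orthogonal projection on any $k$-dimensional subspace has density at most $(C'K)^k$, where $C'$ is absolute.

**Lemma C.1** (Good event). *If $n\ge C\ell$, then (G1)–(G3) hold with probability at least $1-\delta$.*

*Proof.* Apply Hoeffding's inequality to the coordinates of $z_i$ and their pairwise products. Except with probability $Ce^{-cn}$, every entry of $Z^\top HZ/n$ is within $\gamma/(2d)$ of the corresponding entry of $\operatorname{Cov}(z_i)$. This implies (G1).

Both error variances are at most $\sigma^2$. Bernstein's inequality with $t=\sigma_\varepsilon^2/2$ therefore gives (G3), except with probability $4e^{-cn}$.

Given $Z$, choose an orthonormal basis of the range of $P_Z$. It has at most $d+1$ elements. For $\xi\in\{\varepsilon,\eta\}$ and each basis vector $e$, independence gives $\mathbb E[\exp(s\,e^\top\xi)\mid Z]\le\exp(\sigma^2s^2/2)$. Chernoff's bound and a union bound yield
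$$\mathbb P(\|P_Z\xi\|\ge t\mid Z)\le2(d+1)\exp\left(-\frac{t^2}{2(d+1)\sigma^2}\right).\tag{10}$$
Taking $t=C\sqrt\ell$ gives (G2). For large $C$, each of the three failure probabilities is at most $\delta/3$. ∎

**Lemma C.2** (Risks of the two arms). *Let $d\ge2$ and $\mu>0$, and let $\varepsilon_i$ have a density bounded by $K$. If $Z$ satisfies (G1), then $M(1)\le C_K/\mu^2$ and $M(0)\le C_Kn/\mu^2$.*

*Proof.* Condition on $Z$ and let constants depend on $K$. The range of $P_Z$ contains a three-dimensional subspace, so the density bound gives $\mathbb P(\|\hat x\|\le t)\le Ct^3$.

By (G1), $\|Z\pi\|\ge c\mu$. For $t\le\|Z\pi\|/2$, the relation $\hat x=Z\pi+P_Z\varepsilon$ and (10) bound the same probability by $Ce^{-c\mu^2}$. A weighted geometric mean of the two bounds gives
$$\mathbb P(\|\hat x\|\le t)\le Ct^{11/4}e^{-c\mu^2/12}\le C(t/\mu)^{11/4}.$$
The final bound is trivial for $t>\|Z\pi\|/2$. Integrating it shows that $1/\|\hat x\|$ has $L^{5/2}$ norm at most $C/\mu$.

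By (10) and sub-Gaussianity, $\|P_Z\eta\|$ and $\|\eta\|/\sqrt n$ have $L^{10}$ norms at most $C$. Moreover,
$$|\hat\beta_{\rm IV}-\beta^*|\le\frac{\|P_Z\eta\|}{\|\hat x\|},\qquad|\hat\beta_{\rm OLS}-\beta^*|\le\frac{\|\eta\|}{\|x\|}\le\frac{\|\eta\|}{\|\hat x\|}.$$
Hölder's inequality with $\frac12=\frac25+\frac1{10}$ gives both claims. ∎
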